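# Minimax Estimation of Bounded Discrete Graphical Models without Eigenvalue Conditions via Balanced Score Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounded discrete graphical models describe conditional dependence among counts of finite range. Meng, Zhang and Li (2026) estimate the $s$ interactions of a node from $n$ observations of $p$ variables with squared error of order $s\log(p\vee n)/n$. They require a covariance eigenvalue bound, separated local minima, and $n\gg s^2\log(p\vee n)$. We assume only sparsity and bounded first absolute moments of the linear predictors. We show that in the high-dimensional sparse regime the minimax squared error has order

$$\frac{s\log p}{n}+B\Big(\frac{s\log p}{n}\Big)^2,$$

where $B\in[1,s]$ bounds the operator norm of the interaction matrix. A balanced score matching estimator attains this rate without knowing $B$, and it attains the rate for $B=s$ with no norm bound at all. Thus the rate $s\log p/n$ is achievable exactly when $n\gtrsim Bs\log p$. When $n\gtrsim s^2\log(p\vee n)$, a variant runs in polynomial time. Neighborhood recovery follows without an irrepresentable condition.

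## 1 Introduction

Counts that are recorded together often compete for a common total, as with normalized gene expression or rarefied species abundances. Each count then varies appreciably while their sum hardly varies, so the covariance matrix is nearly singular. The bounded discrete graphical models (BDGMs) of Meng, Zhang and Li (2026) can express such competition through negative interactions. We ask how accurately those interactions can be estimated.

Write $\lambda=\sqrt{\log(p\vee n)/n}$. The main theorem of Meng et al. (2026) concerns an $\ell_1$-penalized score matching estimator, BRIDGE. It gives squared error $O(s\lambda^2)$ for the interaction vector $\boldsymbol\theta_j^*$ of a node with $s$ neighbors. Its hypotheses include $\mathrm{Cov}(\mathbf x)\succeq c_0\mathbf I$, an equicontinuous Hessian, a risk gap at other local minima and at infinity, and $(s+\|\boldsymbol\theta_j^*\|_1)\lambda\to0$.

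Other results do not settle the question. The bounds of Klivans and Meka (2017), Wu et al. (2019) and Vuffray et al. (2020) are exponential in the largest $\ell_1$ norm of a row of the interaction matrix. Daskalakis et al. (2025) obtain Frobenius rates for Ising models, assuming either that this norm is bounded or that a bounded operator norm is accompanied by a modified log-Sobolev inequality. The assumptions closest to ours are those of Gaitonde and Mossel (2024) and Chandrasekaran and Klivans (2024), who treat binary models whose predictors are bounded with constant probability. Their analysis gives entrywise error of order $(\|\boldsymbol\theta_j^*\|_1\lambda)^{1/2}$, hence squared error $s\|\boldsymbol\theta_j^*\|_1\lambda$ after thresholding. For Gaussian models, Misra et al. (2020) recover the graph without a condition number bound.

Regression theory suggests that poor conditioning should multiply the error. With restricted eigenvalue $1/B$, the usual bounds are $B^2s\lambda^2$ for the lasso (Bickel et al., 2009) and $Bs\lambda^2$ for best subset selection (Raskutti et al., 2011). We prove that in a BDGM the optimal rate is instead $s\lambda^2+Bs^2\lambda^4$, so conditioning affects only a second-order term. To our knowledge this is new even for Ising models.

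Our estimator corrects a score matching pilot with weights that minimize the worst-case bias. That principle is due to Donoho (1994), Javanmard and Montanari (2014) and Hirshberg and Wager (2021); see also Yu et al. (2020) on inference by score matching. Our contribution is to show that the model itself supplies bounded weights whose joint bias over $s$ coordinates is $O(\sqrt B\,s\lambda^2)$. The proof uses the residual sums and exchangeable pair method of Chatterjee (2007a,b). The lower bound combines the undetectable weak neighbors of Ren et al. (2015) and Cai and Guo (2017) with a block of competing nodes.

Section 2 sets out the model, Section 3 constructs the estimators, Section 4 states their properties, and Section 5 lists what remains open. The proofs are in the Appendix.

## 2 Bounded Discrete Graphical Models

### 2.1 Notation

For a vector $\mathbf z$, let $\|\mathbf z\|_{(m)}=\max_{|I|\le m}\|\mathbf z_I\|_2$. Let $T_s(\mathbf z)$ keep the $s$ entries of largest magnitude and set the others to zero. We write $\langle t\rangle=\min(|t|,1)$ and $\sigma(t)=1/(1+e^{-t})$. Positive constants $c,C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on the quantities $R,\psi,M$ introduced below.

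### 2.2 The Model and Its Conditional Laws

Fix an integer $R\ge1$ and a known function $\psi$ on $\{0,\dots,R\}$. For instance, $\psi(a)=\log a!$ gives the bounded Poisson model. We observe $n$ independent draws from

$$q(\mathbf x)\propto\exp\Big\{\sum_k\alpha_k^*x_k+\sum_{k<l}\theta_{kl}^*x_kx_l-\sum_k\psi(x_k)\Big\},\qquad \mathbf x\in\{0,\dots,R\}^p.$$

The interaction matrix $\boldsymbol\Theta^*$ is symmetric with zero diagonal, and $\boldsymbol\theta_k^*$ collects the off-diagonal entries of row $k$. Define

$$B_m=1\vee\max_{|I|\le m}\|\boldsymbol\Theta^*_{II}\|_{\rm op}.$$

Let $\pi_u(a)\propto e^{au-\psi(a)}$ have mean $\mu(u)$ and variance $V(u)=\mu'(u)$. Given $\mathbf x_{\setminus k}$, the law of $x_k$ is $\pi_{u_k}$, where $u_k=\alpha_k^*+\boldsymbol\theta_k^{*\top}\mathbf x_{\setminus k}$ is the linear predictor.

**Example 1 (competing counts).** Let $\bar\mu$ be the mean of $\bar\pi(a)\propto e^{a^2/2-\psi(a)}$. On $b$ nodes, take $\theta^*_{kl}=-1$ and $\alpha_k^*=b\bar\mu$, and put $H=\sum_kx_k-b\bar\mu$. Then $q\propto e^{-H^2/2}\bar\pi^{\otimes b}$ and $u_k=x_k-H$.

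By the local limit theorem, every value of $H$ has $\bar\pi^{\otimes b}$-probability at most $C/\sqrt b$, and some value in $[-1,1]$ has probability at least $c/\sqrt b$. Hence, uniformly in $b$,

$$q(H=w)\le Ce^{-w^2/2}.\tag{1}$$

So $\mathbb E|u_k|\le C$, although $\|\boldsymbol\theta_k^*\|_1=b-1$ and the smallest eigenvalue of $\mathrm{Cov}(\mathbf x)$ is at most $C/b$.

## 3 Model Estimation with Balanced Score Matching

### 3.1 The Loss and a Pilot Estimator

Fix a node $j$. For $\gamma=(\alpha,\boldsymbol\theta)$ put $u_\gamma=\alpha+\boldsymbol\theta^\top\mathbf x_{\setminus j}$, and let $\gamma^*=(\alpha_j^*,\boldsymbol\theta_j^*)$. Set $\zeta_a=\psi(a+1)-\psi(a)$ and $\iota_a=\mathbb 1\{x_j\in\{a,a+1\}\}$. Up to an additive constant, the loss of Meng et al. (2026) is

$$L(y;x_j)=\sum_{a=0}^{R-1}\iota_a\big[\mathbb 1\{x_j=a+1\}-\sigma(y-\zeta_a)\big]^2\in[0,2].$$

Conditioning on $\mathbf x_{\setminus j}$ and $\iota_a$ gives

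$$\mathbb E\{L(u_\gamma;x_j)-L(u_j;x_j)\}=\mathbb E\sum_a\iota_a\{\sigma(u_\gamma-\zeta_a)-\sigma(u_j-\zeta_a)\}^2.\tag{2}$$

BRIDGE adds the penalty $C_\lambda\lambda\|\boldsymbol\theta\|_1$, with $C_\lambda$ large, to the empirical loss. This can fail under competition. Comparison with $\boldsymbol\theta=\mathbf 0$ shows that every minimizer has $\ell_1$ norm at most $2/(C_\lambda\lambda)$. In Example 1 with $b=s+1$, $1\le s\lambda\le2$ and $C_\lambda\ge4$, its squared error is therefore at least $s/4$. The estimator below has squared error $O(1/s)$ there.

The construction uses a sparsity bound $s$ and constants $M_1,A$ specified in Section 4. Split the sample into two halves. Let $\tilde\gamma=(\tilde\alpha,\tilde{\boldsymbol\theta})$ minimize the loss on the first half over

$$\Gamma=\{\gamma:\ \|\boldsymbol\theta\|_0\le s,\ \|\boldsymbol\theta\|_\infty\le M_1,\ |\alpha|\le2RM_1s\}.$$

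### 3.2 The Balanced Estimator

Write $\tilde u=u_{\tilde\gamma}$, $t_\gamma=u_\gamma-\tilde u$ and $\rho_\gamma=e^{-2|\tilde u|}\langle t_\gamma\rangle^2$. With $\mathbb P_n$ the average over the second half, the parameters compatible with the pilot are

$$\mathcal C=\{\gamma\in\Gamma:\ \mathbb P_n\rho_\gamma\le As\lambda^2\}.$$

Let $\dot L=\partial L/\partial y$, and define

$$\Phi(y,t)=-\sum_{a=0}^R\pi_{y+t}(a)\dot L(y;a),\qquad J(y)=\partial_t\Phi(y,0),\qquad F_\gamma=\Phi(\tilde u,t_\gamma).$$

Thus $F_\gamma$ would be the conditional mean of $-\dot L(\tilde u;x_j)$ if $\gamma$ were the truth. Attach a weight vector $\mathbf w_i\in[-A,A]^{p-1}$ to each observation of the second half. For $1\le m\le s$, let $\hat{\mathbf w}$ be the minimizer of least Euclidean norm of the convex function

$$\mathrm{bias}_m(\mathbf w)=\max_{\gamma\in\mathcal C}\big\|\mathbb P_n[\mathbf wF_\gamma]-(\boldsymbol\theta-\tilde{\boldsymbol\theta})\big\|_{(m)}.$$

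The estimators are

$$\check{\boldsymbol\theta}^{(m)}=\tilde{\boldsymbol\theta}-\mathbb P_n[\hat{\mathbf w}\dot L(\tilde u;x_j)],\qquad\hat{\boldsymbol\theta}_j=T_s(\check{\boldsymbol\theta}^{(s)}).$$

The intercept estimate $\hat\alpha_j$ is a median of $\tilde u-\hat{\boldsymbol\theta}_j^\top\mathbf x_{\setminus j}$ over the second half.

### 3.3 A Polynomial-Time Variant

The preceding construction searches over supports. The following variant uses explicit weights, in the spirit of doubly robust odds ratio estimation (Tchetgen Tchetgen et al., 2010). Here $\mathbb P_n$ averages over the whole sample.

Start with $\gamma_k^0=0$ for all $k$, and let $r$ be the least power of two exceeding $3RM_1s$. While $r\ge4$, perform the following round and then halve $r$.

1. For each $k$, minimize the convex function $-\mathbb P_n\log\pi_{\alpha+\boldsymbol\theta^\top\mathbf x_{\setminus k}}(x_k)$ to accuracy $1/n$, subject to $\|\gamma-\gamma_k^0\|_1\le r$ and $\|\boldsymbol\theta\|_\infty\le M_1$. Call the resulting coefficients $\tilde\theta_{kl}$ and the predictor $\tilde u_k$.
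2. For $j\ne k$, put $\chi_{jk}=e^{-4|\tilde u_j-\tilde\theta_{jk}x_k|}$ and compute
$$\hat U_{jk}=\frac{\chi_{jk}}{J(\tilde u_j)}\sum_{a=0}^R\pi_{\tilde u_j}(a)\{x_k-\mu(\tilde u_k|_{x_j=a})\},\qquad \check\theta_{jk}=\tilde\theta_{jk}-\frac{\mathbb P_n[\hat U_{jk}\dot L(\tilde u_j;x_j)]}{\mathbb P_n[\chi_{jk}V(\tilde u_k)]}.$$
3. Set $\boldsymbol\theta_j^0=T_s(\check{\boldsymbol\theta}_j)$, and let $\alpha_j^0$ be a sample median of $\tilde u_j-\boldsymbol\theta_j^{0\top}\mathbf x_{\setminus j}$.

There are $O(\log 2s)$ rounds, and the output is the last $\boldsymbol\theta_j^0$.

## 4 Statistical Properties of the Balanced Estimator

**Assumption 1.** For some $M\ge1$, $\mathbb E|u_k|\le M$ for every $k$.

**Assumption 2.** $\|\boldsymbol\theta_j^*\|_0\le s$, where $1\le s<p$ and $s\lambda^2\le c$ for a sufficiently small constant $c$.

Put $c_1=1\wedge\frac14\min_{|u|\le4M}V(u)$ and $M_1=2RM/c_1$, and fix a sufficiently large $A=A(R,\psi,M)$. Appendix A shows that Assumption 1 forces $|\theta_{kl}^*|\le M_1$. In particular $\gamma^*\in\Gamma$, and $B_m\le M_1m$ always holds.

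Meng et al. (2026) state the weaker condition $|\beta_k^*|\le M$, where $\beta_k^*=\mathbb Eu_k$. Their proof of local convexity, however, takes the predictor to be bounded on the whole state space, which is much stronger than Assumption 1. Some strengthening of their stated condition is necessary.

**Example 2.** Take $p=3$, $R=1$, $\psi=0$, $\alpha_k^*=\tau$ and $\theta_{kl}^*=-\tau$, with $\tau=\frac18\log n+O(1)$. The six nonconstant states each have probability at least $1/8$, so $\mathrm{Cov}(\mathbf x)\succeq c\mathbf I$, and $\beta_k^*=0$ by symmetry. The risk (2) has bounded third derivatives, increases strictly along every ray from the truth, and has gap at least $e^{-2\tau}/32\asymp n^{-1/4}$ at infinity. So all the stated hypotheses of their estimation theorem hold. Yet raising $\tau$ by $d$ costs Kullback–Leibler divergence at most $e^{-\tau}d^2$ per observation. No estimator can therefore have squared error $o(n^{-7/8})$ uniformly on these models.

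**Theorem 1 (Error rates without eigenvalue conditions).** *Under Assumptions 1 and 2, for each $1\le m\le s$, with probability at least $1-C(p\vee n)^{-2}$,*

$$\|\check{\boldsymbol\theta}^{(m)}-\boldsymbol\theta_j^*\|_{(m)}^2\le C(m\lambda^2+B_ms^2\lambda^4).\tag{3}$$

*With the same probability bound,*

$$\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j^*\|_2^2\le C(s\lambda^2+B_ss^2\lambda^4),\qquad \|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j^*\|_1+|\hat\alpha_j-\alpha_j^*|\le Cs\lambda\sqrt{1+B_ss\lambda^2}.$$

The estimator does not use $B_s$, and the other rows of $\boldsymbol\Theta^*$ need not be sparse.

**Corollary 1 (Comparison with BRIDGE).** *In Theorem 1, the squared $\ell_2$ error is $O(s\lambda^2)$ and the $\ell_1$ error is $O(s\lambda)$ if either $s\lambda=O(1)$ or $B_s=O(1)$. The latter holds if $\max_{k,\mathbf x}|u_k|\le M$. In that case the second-half average of $\tilde u$ clipped to $[-M,M]$ also estimates $\beta_j^*$ with squared error $O(s\lambda^2)$.*

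Thus, at the sample sizes considered by Meng et al. (2026), their edge rates need no covariance, Hessian or separation condition. For bounded predictors, the required sample size falls from $s^2\log(p\vee n)$ to $s\log(p\vee n)$.

Since $B_1=1$, the case $m=1$ of (3) gives graph recovery at once.

**Corollary 2 (Selection consistency).** *Under Assumptions 1 and 2, let $h_n=C(\lambda+s\lambda^2)$ with $C$ sufficiently large. If every nonzero $|\theta_{jk}^*|$ exceeds $2h_n$, then $\{k:|\check\theta_k^{(1)}|>h_n\}$ is the neighborhood of $j$ with probability at least $1-C(p\vee n)^{-2}$.*

The selection theorem for BRIDGE requires signals of order $\sqrt s\lambda$, an irrepresentable condition, two-sided covariance bounds, and $n\gg s^3\log(p\vee n)$.

Both terms in Theorem 1 are necessary. Let $\mathcal M(s,B)$ consist of the models that satisfy Assumption 1, have maximum degree at most $s$, and have $\|\boldsymbol\Theta^*\|_{\rm op}\le B$.

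**Theorem 2 (Minimax lower bound).** *For every $R$ and $\psi$ there are $M_0,p_0,c>0$ with the following property. If $M\ge M_0$, $p\ge p_0\vee s^3$, $1\le B\le s$ and $n\ge(s\vee\log p)\log p$, then*

$$\inf_{\hat{\boldsymbol\theta}}\sup_{\mathcal M(s,B)}\mathbb P\Big[\|\hat{\boldsymbol\theta}-\boldsymbol\theta_j^*\|_2^2\ge c\Big\{\frac{s\log p}n+B\Big(\frac{s\log p}n\Big)^2\Big\}\Big]\ge\frac14.$$

In this range, if Assumption 2 holds and $\log n=O(\log p)$, the two theorems match up to constants. The rate $s\log p/n$ is then attainable if and only if $n\gtrsim Bs\log p$. With no norm bound the threshold is $s^2\log p$, and above it no search over supports is needed.

**Theorem 3 (Polynomial time).** *Suppose that Assumption 1 holds, all degrees are at most $s$, where $1\le s<p$, and $s\lambda\le c$ for a sufficiently small constant $c$. With probability at least $1-C(p\vee n)^{-2}$, the output of Section 3.3 satisfies, for every $j$,*

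$$\|\boldsymbol\theta_j^0-\boldsymbol\theta_j^*\|_\infty\le C\lambda,\qquad\|\boldsymbol\theta_j^0-\boldsymbol\theta_j^*\|_2^2\le Cs\lambda^2.$$

## 5 Conclusions

A first moment bound on the linear predictors suffices for optimal nodewise estimation in sparse BDGMs, and strong competition costs only the second-order term $Bs^2\lambda^4$.

Three questions remain. We do not know whether the minimax rate is attainable in polynomial time when $B$ is large and $n\ll s^2\log p$. The lower bound does not cover $p<s^3$. Finally, we have not optimized the dependence of the constants on $R$ and $M$.

## References

- Bickel, P. J., Ritov, Y. and Tsybakov, A. B. (2009). Simultaneous analysis of Lasso and Dantzig selector. *Ann. Statist.* 37.
- Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.
- Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.
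- Chandrasekaran, G. and Klivans, A. (2024). Learning the Sherrington–Kirkpatrick model even at low temperature. arXiv:2411.11174.
- Chatterjee, S. (2007a). Estimation in spin glasses: a first step. *Ann. Statist.* 35.
- Chatterjee, S. (2007b). Stein's method for concentration inequalities. *Probab. Theory Related Fields* 138.
- Daskalakis, C., Kandiros, V. and Yao, R. (2025). Estimating Ising models in total variation distance. arXiv:2511.21008.
- Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* 22.
- Gaitonde, J. and Mossel, E. (2024). A unified approach to learning Ising models: beyond independence and bounded width. *STOC*.
- Hirshberg, D. A. and Wager, S. (2021). Augmented minimax linear estimation. *Ann. Statist.* 49.
- Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* 15.
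- Klivans, A. and Meka, R. (2017). Learning graphical models using multiplicative weights. *FOCS*.
- Massart, P. (2007). *Concentration Inequalities and Model Selection*. Springer.
- Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. *ALT*.
- Meng, X., Zhang, J. and Li, Y. (2026). Estimation of high dimensional bounded discrete graphical models via regularized generalized score matching. arXiv:2606.27142.
- Misra, S., Vuffray, M. and Lokhov, A. Y. (2020). Information theoretic optimal learning of Gaussian graphical models. *COLT*.
- Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. *IEEE Trans. Inform. Theory* 57.
- Ren, Z., Sun, T., Zhang, C.-H. and Zhou, H. H. (2015). Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *Ann. Statist.* 43.
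- Tchetgen Tchetgen, E. J., Robins, J. M. and Rotnitzky, A. (2010). On doubly robust estimation in a semiparametric odds ratio model. *Biometrika* 97.
- Vuffray, M., Misra, S. and Lokhov, A. Y. (2020). Efficient learning of discrete graphical models. *NeurIPS*.
- Wu, S., Sanghavi, S. and Dimakis, A. G. (2019). Sparse logistic regression learns all discrete pairwise graphical models. *NeurIPS*.
- Yu, M., Gupta, V. and Kolar, M. (2020). Simultaneous inference for pairwise graphical models with generalized score matching. *J. Mach. Learn. Res.* 21.

## Appendix A. Preliminary Results

### A.1 Sums of Residuals

Let $e_k=x_k-\mu(u_k)$. In an expression indexed by $k$, let $\mathbf x'$ be obtained by redrawing $x_k$ from its conditional law, and write $f'=f(\mathbf x')$ for a function $f$ of the state. The pair $(\mathbf x,\mathbf x')$ is exchangeable and $\mathbb E(x_k-x_k'\mid\mathbf x)=e_k$. Hence

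$$\mathbb E[e_kf]=\tfrac12\mathbb E[(x_k-x_k')(f-f')].\tag{4}$$

Also $\mathbb E\{(x_k-x_k')^2\mid\mathbf x\}\ge V(u_k)$, and $\mathbb P(|u_k|>4M)\le1/4$ under Assumption 1. Therefore

$$\mathbb E[(x_k-x_k')^2\mathbb 1\{\mathbf x\in\mathcal E\}]\ge c_1\quad\text{whenever }\mathbb P(\mathcal E)\ge1/2.\tag{5}$$

In particular $|\theta_{kl}^*|c_1/R\le\mathbb E|u_l-u_l'|\le2M$, which proves $|\theta_{kl}^*|\le M_1$.

**Lemma 1.** *Suppose Assumption 1 holds. Let $\mathbf v$ be a unit vector supported on $I$, where $|I|\le m$, and let $S_{\mathbf v}=\sum_kv_ke_k$. Let $h>0$ be a function such that changing $x_k$ changes $\log h$ by at most $d_k$, with $\|\mathbf d_I\|_2\le K\sqrt{B_m}$. Then*

$$\mathbb E\big[h\exp(|S_{\mathbf v}|/\sqrt{B_m})\big]\le2e^{C(K+1)}\,\mathbb Eh.$$

*Proof.* Write $B=B_m$ and $S=S_{\mathbf v}$. We first bound the matrix $\mathbf Q=(\theta_{kl}^{*2})_{k,l\in I}$. For $k\ne l$, (4) and the mean value theorem give

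$$\mathbb E[e_ke_l]=-\theta_{kl}^*\omega_{kl},\qquad\omega_{kl}=\tfrac12\mathbb E[(x_k-x_k')^2V(\bar u)],$$

where $|\bar u-u_l|\le RM_1$. Applying (5) to $\{|u_l|\le2M\}$ gives $\omega_{kl}\ge c$. For a nonnegative vector $\mathbf y$, put $\mathbf z=(y_ke_k)_{k\in I}$. Then

$$c\,\mathbf y^\top\mathbf Q\mathbf y\le-\mathbb E\,\mathbf z^\top\boldsymbol\Theta_{II}^*\mathbf z\le BR^2\|\mathbf y\|_2^2.$$

As $\mathbf Q$ is symmetric with nonnegative entries, $\|\mathbf Q\|_{\rm op}\le CB$.

Since $\mu$ has a bounded second derivative, Taylor expansion at $\mathbf x$ gives, for $k\in I$,

$$|S-S'|\le D_k(\mathbf x):=C\Big\{|v_k|+\Big|\sum_{l\in I}\theta_{kl}^*V(u_l)v_l\Big|+\sum_{l\in I}\theta_{kl}^{*2}|v_l|\Big\}.$$

The two operator norm bounds imply $\sum_k|v_k|D_k(\mathbf x)\le CB$ at every state.

Now let $f=he^{\tau S}$. Use (4), the inequality $|e^a-e^b|\le\frac12|a-b|(e^a+e^b)$, and exchangeability to obtain

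$$|\mathbb E[Sf]|\le\frac R2\sum_k|v_k|\,\mathbb E[(d_k+|\tau||S-S'|)f]\le C(K\sqrt B+|\tau|B)\,\mathbb Ef.$$

This bounds the derivative of $\tau\mapsto\log\mathbb E[he^{\tau S}]$. Integrate from $0$ to $\pm B^{-1/2}$ and add the two resulting bounds. ∎

### A.2 The Expected Score

Direct calculation gives

$$\Phi(y,t)=2\sum_{a<R}\{\pi_{y+t}(a)+\pi_{y+t}(a+1)\}\{\sigma(y+t-\zeta_a)-\sigma(y-\zeta_a)\}\sigma'(y-\zeta_a).$$

Thus $\Phi(y,0)=0$ and $|\Phi(y,t)|\le C\langle t\rangle$, and the partial derivatives of $\Phi$ up to order three are bounded. Moreover,

$$J(y)=2\sum_{a<R}\{\pi_y(a)+\pi_y(a+1)\}\sigma'(y-\zeta_a)^2\asymp e^{-2|y|},\qquad |J'(y)|\le CJ(y).$$

Put $\Psi=\Phi/J$. For every $y$ we have $\Psi(y,0)=0$ and $\partial_t\Psi(y,0)=1$, so $\partial_y\Psi$ and $\partial_t\partial_y\Psi$ vanish at $t=0$. Use Taylor expansion for $|t|\le1$ and the derivative bounds for $|t|>1$. This gives

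$$|\partial_t\Psi-1|\le Ce^{2|y|}\langle t\rangle,\qquad|\partial_y\Psi|\le Ce^{2|y|}\langle t\rangle^2.\tag{6}$$

## Appendix B. Proof of Theorem 1

### B.1 Outline of the Proof

Put $\varepsilon=\sqrt s\lambda$. We first show that the pilot predicts with error $O(\varepsilon)$. We then build oracle weights from the true residuals of the other nodes and show that their bias is $O(\sqrt{B_m}\varepsilon^2)$. The fitted weights have no larger bias. They are also bounded and do not involve the second-half values of $x_j$, so they add noise $O(\lambda)$ in each coordinate.

### B.2 Detailed Proof

Call a parameter $\tilde\gamma$ *$\delta$-accurate* if $\|\tilde{\boldsymbol\theta}\|_\infty\le M_1$ and

$$\mathbb E\big[e^{-2\min(|\tilde u|,|u_j|)}\langle\tilde u-u_j\rangle^2\big]\le\delta^2,$$

where the expectation is over a new observation. In that case $\mathbb E\rho_{\gamma^*}\le\delta^2$, and for $0<z\le1$,

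$$\mathbb P(|u_j|>4M\text{ or }|\tilde u-u_j|>z)\le\tfrac14+e^{8M}\delta^2/z^2.\tag{7}$$

For small $\delta$, the event $\mathcal E_0=\{|\tilde u|\le4M+1\}$ therefore has probability at least $1/2$.

Every subset of $\Gamma$ contains an $n^{-2}$-net in $\ell_1$ of log-cardinality at most $Cs\log(p\vee n)=Cn\varepsilon^2$. The functions to which we apply such nets are $C\sqrt s$-Lipschitz in $\gamma$. Passing from the net to the whole set thus costs $O(\varepsilon^2)$.

**Lemma 2.** *With probability at least $1-C(p\vee n)^{-2}$, the pilot is $C\varepsilon$-accurate.*

*Proof.* Let $g_\gamma=L(u_\gamma;x_j)-L(u_j;x_j)$. Then $|g_\gamma|\le2$ and

$$|g_\gamma|\le2\sum_a\iota_a|\sigma(u_\gamma-\zeta_a)-\sigma(u_j-\zeta_a)|.$$

At most two of the $\iota_a$ are nonzero, so (2) gives $\mathbb Eg_\gamma^2\le8\,\mathbb Eg_\gamma$. By Lemma 4 and a net, uniformly on $\Gamma$, $\mathbb Eg_\gamma$ is at most twice its first-half average plus $C\varepsilon^2$. That average is nonpositive at $\tilde\gamma$.

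It remains to bound (2) from below. At least one $\iota_a$ equals one, and

$$|\sigma(y-\zeta_a)-\sigma(z-\zeta_a)|\ge ce^{-\min(|y|,|z|)}\langle y-z\rangle.$$

The claim follows. ∎

For a fixed $\tilde\gamma$ and $k\ne j$, define the oracle weights by

$$\chi_k=e^{-4|\tilde u-\tilde\theta_kx_k|},\qquad a_k=\mathbb E[\chi_kV(u_k)],\qquad W_k^0=\frac{e_k\chi_k}{a_kJ(\tilde u)},\qquad W_k=\mathbb E(W_k^0\mid\mathbf x_{\setminus j}).$$

The factor $\chi_k$ does not depend on $x_k$.

**Lemma 3.** *Let $\delta>0$ be at most a sufficiently small constant, and let $\tilde\gamma$ be nonrandom and $\delta$-accurate. Then $a_k\ge c$ and $|W_k|\le C$. For any $\gamma$ with $\mathbb E\rho_\gamma\le\delta^2$, the vector $\boldsymbol\Delta=\boldsymbol\theta-\tilde{\boldsymbol\theta}$ satisfies:*

1. *$\|\boldsymbol\Delta\|_\infty\le C\delta$.*
2. *$\|\mathbb E[\mathbf WF_\gamma]-\boldsymbol\Delta\|_{(m)}\le C\sqrt{B_m}\,\delta^2$.*
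3. *$\mathbb E|\mathbf v^\top\mathbf WF_\gamma|^r\le r!\,(C\sqrt{B_m})^r\delta^2$ for all integers $r\ge2$ and all $m$-sparse unit vectors $\mathbf v$.*

*Proof.* Drop the subscript $\gamma$, write $B=B_m$, and fix $I\not\ni j$ with $|I|\le m$. We have $\chi_k\asymp e^{-4|\tilde u|}$ and $a_k=\frac12\mathbb E[\chi_k(x_k-x_k')^2]$. So (5) on $\mathcal E_0$ gives $a_k\ge c$, and then $|W_k^0|\le Ce^{-2|\tilde u|}$.

*Step 1: single coordinates.* This is the argument of Gaitonde and Mossel (2024). We have

$$\langle\Delta_k\rangle\,\mathbb 1\{x_k\ne x_k'\}\le\langle t\rangle+\langle t'\rangle.$$

Square both sides, multiply by $e^{-2|\tilde u|}\asymp e^{-2|\tilde u'|}$, and take expectations. By (5), $c\langle\Delta_k\rangle^2\le C\delta^2$. Since $\delta$ is small, this proves part 1.

*Step 2: the bias of one coordinate.* By (4),

$$\mathbb E[W_kF]=\frac1{2a_k}\mathbb E\big[\chi_k(x_k-x_k')\{\Psi(\tilde u,t)-\Psi(\tilde u',t')\}\big].$$

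The two arguments of $\Psi$ differ by $(x_k-x_k')(\tilde\theta_k,\Delta_k)$. On the segment joining them, the first coordinate stays within $RM_1$ of $\tilde u$ and the second stays within $C\delta$ of $t$. By (6), the difference in braces equals $(x_k-x_k')(\Delta_k+E_k)$, where

$$|E_k|\le Ce^{2|\tilde u|}\big\{|\Delta_k|(\langle t\rangle+\delta)+|\tilde\theta_k|(\langle t\rangle+\delta)^2\big\}.$$

Using $\mathbb E\rho\le\delta^2$ and the Cauchy–Schwarz inequality, we obtain

$$|\mathbb E[W_kF]-\Delta_k|\le C(\delta|\Delta_k|+\delta^2|\tilde\theta_k|).\tag{8}$$

*Step 3: the size of $\tilde{\boldsymbol\theta}_I$.* Let $G$ be $\tilde u$ clipped at $\pm(4M+1+RM_1)$. If $\tilde{\boldsymbol\theta}_I\ne\mathbf 0$, take $\mathbf v=\tilde{\boldsymbol\theta}_I/\|\tilde{\boldsymbol\theta}_I\|_2$. The product $v_k(x_k-x_k')(G-G')$ is nonnegative, and on $\mathcal E_0$ it equals $v_k\tilde\theta_k(x_k-x_k')^2$. Hence (4), (5) and Lemma 1 with $h=1$ give

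$$c\|\tilde{\boldsymbol\theta}_I\|_2\le\mathbb E[S_{\mathbf v}G]\le C\sqrt B.\tag{9}$$

*Step 4: the size of $\boldsymbol\Delta_I$.* Let $\mathbf v$ be any unit vector supported on $I$, and let $\bar{\mathbf v}$ be the normalization of $(v_k/a_k)$. Since $|\chi_ke^{4|\tilde u|}-1|\le C|\tilde\theta_k|$, inequality (9) yields

$$|\mathbf v^\top\mathbf W^0F|\le C(|S_{\bar{\mathbf v}}|+\sqrt B)\sqrt\rho.\tag{10}$$

Lemma 1 and Cauchy–Schwarz now give $\|\mathbb E[\mathbf W_IF]\|_2\le C\sqrt B\delta$. Combining this with (8) and (9),

$$\|\boldsymbol\Delta_I\|_2\le C\sqrt B\delta+C\delta\|\boldsymbol\Delta_I\|_2.$$

So $\|\boldsymbol\Delta_I\|_2\le C\sqrt B\delta$ for small $\delta$. Substituting this bound and (9) into (8) proves part 2.

*Step 5: moments.* Take $h=e^{-2|\tilde u|}(\langle t\rangle+\delta)^2$, so that $\mathbb Eh\le4\delta^2$. Changing $x_k$ changes $\log h$ by at most

$$d_k=2R(|\tilde\theta_k|+|\Delta_k|/\delta).$$

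Steps 3 and 4 give $\|\mathbf d_I\|_2\le C\sqrt B$. Also $\rho^{r/2}\le h$ for $r\ge2$. Conditional Jensen's inequality and (10) give

$$\mathbb E|\mathbf v^\top\mathbf WF|^r\le r!\,(C\sqrt B)^r\,\mathbb E\big[h\exp(1+|S_{\bar{\mathbf v}}|/\sqrt B)\big].$$

Lemma 1 proves part 3. ∎

*Proof of Theorem 1.* Condition on a first half for which Lemma 2 holds. Each event below fails with probability at most $C(p\vee n)^{-2}$.

Since $0\le\rho_\gamma\le1$, Lemma 4 and a net give, uniformly on $\Gamma$,

$$\mathbb P_n\rho_\gamma\le2\,\mathbb E\rho_\gamma+C\varepsilon^2,\qquad\mathbb E\rho_\gamma\le2\,\mathbb P_n\rho_\gamma+C\varepsilon^2.$$

Take $A$ large enough that $\gamma^*\in\mathcal C$ and that $A$ exceeds the bound on $|W_k|$ in Lemma 3. With $\delta^2=(2A+C)\varepsilon^2$, the set $\mathcal C$ lies in the conditionally nonrandom set

$$\mathcal C_0=\{\gamma\in\Gamma:\mathbb E\rho_\gamma\le\delta^2\}.$$

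Assumption 2 makes $\delta$ small enough for Lemma 3.

Apply Lemma 4 with $z=Cn\varepsilon^2$ to the moment bound in part 3 of Lemma 3. Take a union bound over a net of $\mathcal C_0$, the at most $p^m$ sets $I$ of size $m$, and a $\frac12$-net of at most $5^m$ points on the unit sphere of each $\mathbb R^I$. This gives

$$\sup_{\gamma\in\mathcal C_0}\|(\mathbb P_n-\mathbb E)[\mathbf WF_\gamma]\|_{(m)}\le C\sqrt{B_m}\,\varepsilon^2.$$

The oracle weights are feasible. Together with part 2 of Lemma 3, this shows that $\mathrm{bias}_m(\hat{\mathbf w})\le C\sqrt{B_m}\,\varepsilon^2$.

Let $\xi=-\dot L(\tilde u;x_j)-F_{\gamma^*}$. Then

$$\check{\boldsymbol\theta}^{(m)}-\boldsymbol\theta_j^*=\big\{\mathbb P_n[\hat{\mathbf w}F_{\gamma^*}]-(\boldsymbol\theta_j^*-\tilde{\boldsymbol\theta})\big\}+\mathbb P_n[\hat{\mathbf w}\xi].$$

The first term is controlled by $\mathrm{bias}_m(\hat{\mathbf w})$, because $\gamma^*\in\mathcal C$. Given the second-half values of $\mathbf x_{\setminus j}$, the weights are fixed and bounded, and the values of $\xi$ are independent, centered and bounded. Hoeffding's inequality gives $\|\mathbb P_n[\hat{\mathbf w}\xi]\|_\infty\le C\lambda$. This proves (3).

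On the union of the supports of $\hat{\boldsymbol\theta}_j$ and $\boldsymbol\theta_j^*$, the vector $\hat{\boldsymbol\theta}_j$ is a best $s$-sparse approximation to $\check{\boldsymbol\theta}^{(s)}$. Hence

$$\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j^*\|_2\le2\sqrt2\,\|\check{\boldsymbol\theta}^{(s)}-\boldsymbol\theta_j^*\|_{(s)}.$$

The $\ell_1$ bound follows on multiplying by $\sqrt{2s}$.

Finally, by (7) and Hoeffding's inequality, $|\tilde u-u_j|\le C\varepsilon$ at more than half of the second-half observations. Therefore $|\hat\alpha_j-\alpha_j^*|\le C\varepsilon+R\|\hat{\boldsymbol\theta}_j-\boldsymbol\theta_j^*\|_1$. ∎

*Proof of Corollary 1.* The first claim follows from $B_s\le M_1s$ and $s\lambda^2\le c$. If every predictor is bounded by $M$, then $R\|\boldsymbol\theta_k^*\|_1\le2M$ for all $k$, so $B_s\le2M$. The clipped pilot differs from $u_j$ by at most $2M\langle\tilde u-u_j\rangle$, whose mean is $O(\varepsilon)$ by Lemma 2. Hoeffding's inequality completes the proof. ∎

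## Appendix C. Proof of Theorem 2

### C.1 Outline of the Proof

Star graphs give the first term. For the second, we attach weak neighbors at unknown locations both to node $j$ and to a competing block. Summing out these neighbors shifts every interaction between $j$ and the block by an amount of order $s\log p/n$. The data cannot reveal the sign of this shift.

### C.2 Detailed Proof

Write $\pi=\pi_0$, $\mu_0=\mu(0)$ and $\Lambda(z)=\log\mathbb E_\pi e^{z(a-\mu_0)}$, so that $0\le\Lambda(z)\le R^2z^2/8$. Put $\eta^2=c_2\log p/n$ for a small constant $c_2$. Then $s\eta^2\le c_2$. In this appendix, constants depend only on $R$ and $\psi$.

*The first term.* For $\boldsymbol\theta=\eta\boldsymbol\omega$, with $\boldsymbol\omega\in\{0,1\}^{p-1}$ in the packing of Lemma 6, let

$$q_{\boldsymbol\theta}\propto\pi^{\otimes p}\exp\{x_j\boldsymbol\theta^\top(\mathbf x_{\setminus j}-\mu_0\mathbf 1)\}.$$

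The interaction matrix has norm $\|\boldsymbol\theta\|_2\le1$, and $|u_k|\le R$ for $k\ne j$. Given $x_j$, the other coordinates are independent with means $\mu_0+O(|\theta_k|)$, so $\mathbb E|u_j|\le C$. These models therefore lie in $\mathcal M(s,B)$.

The normalizing constant is at least one, so

$$\mathrm{KL}(q_{\boldsymbol\theta}\|q_{\mathbf 0})\le\log\{1+\chi^2(q_{\boldsymbol\theta}\|q_{\mathbf 0})\}\le R^4s\eta^2/2.$$

The packing has log-cardinality at least $cs\log p$ and squared separation at least $s\eta^2/2$. For small $c_2$ and large $p_0$, Fano's inequality gives the first term with probability at least $1/4$. If $B<4$, this term already has the required order.

*Construction for $B\ge4$.* Put $b=\lfloor B/4\rfloor$ and $g=\lfloor s/4\rfloor$. Choose a block $I\not\ni j$ of $b$ nodes. Under $\nu_0$, let $\mathbf x_I$ follow Example 1, with centered sum $H$, and let $x_j\sim\pi$ independently.

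Among the remaining nodes, form $2g$ disjoint groups of a common size $N\ge p/s$. Select a node $l_r$ from group $r$, uniformly and independently. For $\varsigma=\pm1$, set

$$Y=\eta\sum_{r=1}^{2g}(-1)^r(x_{l_r}-\mu_0),\qquad Z=H+\varsigma x_j,\qquad\kappa=2g\eta^2V(0),$$

$$q_{\varsigma,\mathbf l}(\mathbf x)\propto\nu_0(\mathbf x_I,x_j)\,e^{YZ-\varsigma\kappa Hx_j}\prod_{k\notin I\cup\{j\}}\pi(x_k).$$

This is a BDGM with degrees at most $b+2g\le s$. For small $c_2$, its operator norm is at most $b+2\sqrt b+1\le B$. It has $\theta_{jk}^*=-\varsigma\kappa$ for all $k\in I$.

*The marginal laws are close.* The law of $(\mathbf x_I,x_j)$ does not depend on $\mathbf l$. It is $\nu_\varsigma\propto\nu_0e^{f_\varsigma}$, where

$$f_\varsigma=g\{\Lambda(\eta Z)+\Lambda(-\eta Z)\}-\varsigma\kappa Hx_j=\tfrac\kappa2(H^2+x_j^2)+O\{g\eta^4(1+H^4)\}.$$

The expansion holds at every state, because the fourth derivative of $\Lambda$ is bounded.

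For small $c_2$ we also have $|f_\varsigma|\le(1+H^2)/8$. Consider the tilts of $\nu_0$ by convex combinations of $f_+$ and $f_-$. By (1) and Jensen's inequality, their normalizing constants lie in $[c,C]$, and each has $\mathbb EH^8\le C$. The divergence $\mathrm{KL}(\nu_+\|\nu_-)$ is at most the largest variance of $f_+-f_-$ under these tilts. Hence

$$n\,\mathrm{KL}(\nu_+\|\nu_-)\le Cng^2\eta^8\le Cc_2^4(\log p)^2/n\le Cc_2^4.\tag{11}$$

*The models belong to the class.* The predictors are:

- $x_k-H+Y-\varsigma\kappa x_j$ for $k\in I$;
- $\varsigma(Y-\kappa H)$ at node $j$;
- $\pm\eta Z$ at the selected nodes, and zero elsewhere.

Given $(\mathbf x_I,x_j)$, the selected nodes are independent with laws $\pi_{\pm\eta Z}$. So $Y$ has conditional mean $O(g\eta^2|Z|)$ and conditional variance $O(g\eta^2)$. Assumption 1 therefore holds for $M\ge M_0$.

*The selected nodes cannot be detected.* Let $P_\varsigma$ be the average of $q_{\varsigma,\mathbf l}^{\otimes n}$ over $\mathbf l$. Let $\bar P_\varsigma$ be the law of $n$ independent draws from $\nu_\varsigma\otimes\pi^{\otimes(p-b-1)}$. Both give the same law to the observations of $(\mathbf x_I,x_j)$.

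Conditionally on those observations, the groups are independent. Within a group, the likelihood ratios of distinct nodes are independent with mean one under $\bar P_\varsigma$. Since $\Lambda(2z)-2\Lambda(z)\le R^2z^2/2$, the conditional divergence satisfies

$$1+\chi^2\le\Big\{1+\frac1N\exp\Big(\frac{R^2\eta^2}2\sum_{i=1}^nZ_i^2\Big)\Big\}^{2g}.$$

By Markov's inequality, $\sum_iZ_i^2\le Cn$ with probability at least $0.99$. On this event, for small $c_2$, the right side is at most $\exp(2gp^{1/6}/N)\le\exp(p^{-1/6})$. Thus $\mathrm{TV}(P_\varsigma,\bar P_\varsigma)\le1/8$ for $p\ge p_0$.

Together with (11) and Pinsker's inequality, this gives $\mathrm{TV}(P_+,P_-)\le1/2$. On $I$, the two values of $\boldsymbol\theta_j^*$ are $2\kappa\sqrt b$ apart. By Le Cam's two-point argument, every estimator has squared error at least

$$b\kappa^2\asymp B(s\log p/n)^2$$

with probability at least $1/4$ under one of the models. The larger of the two lower bounds is at least half their sum. ∎

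## Appendix D. Proof of Theorem 3

*A uniform deviation bound.* Fix a radius $r$ used by the algorithm and a pair $j\ne k$. Consider all pilots within $\ell_1$ distance $2r$ of the truth whose interaction coefficients are bounded by $M_1$. We need four functions of such pilots:

- the log-likelihood minus its value at the truth;
- $\hat U_{jk}\dot L(\tilde u_j;x_j)$;
- $\chi_{jk}V(\tilde u_k)$;
- $\langle\tilde u_j-u_j\rangle$.

For fixed $\mathbf x$, each is $C$-Lipschitz in $(\tilde u_j,\tilde u_k,\tilde\theta_{jk},\tilde\theta_{kj})$ and bounded by $C$ at the truth. These four arguments are linear in the parameters, with coefficients bounded by $R$.

Subtract each function's value at the truth, whose deviation is $O(\lambda)$ by Hoeffding's inequality. Symmetrization, Lemma 5, Hölder's inequality and the maximal inequality for Rademacher sums bound the expected supremum of the remaining deviation by $Cr\lambda$. The functions are bounded by $Cr$, so the bounded differences inequality gives

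$$|(\mathbb P_n-\mathbb E)f|\le Cr\lambda\tag{12}$$

for all these functions $f$, all pairs and all radii, with probability at least $1-C(p\vee n)^{-2}$. We work on this event.

*One round.* Suppose that $\|\gamma_k^0-\gamma_k^*\|_1\le r$ for all $k$, as holds initially. The truth is feasible, so (12) gives

$$\mathbb E\,\mathrm{KL}(\pi_{u_k}\|\pi_{\tilde u_k})\le Cr\lambda.$$

Put $\delta^2=Cr\lambda$ with $C$ large. This is small, because $r=O(s)$. By Pinsker's inequality, $\mu(\tilde u_k)-\mu(u_k)$ and $V(\tilde u_k)-V(u_k)$ have $L^2$ norm $O(\sqrt{r\lambda})$. Since $\mu'(u)=V(u)\ge ce^{-|u|}$, every pilot is $\delta$-accurate.

Apply Lemma 3 at node $j$ with $m=1$ and $\gamma=\gamma_j^*$, so that $t=u_j-\tilde u_j$ and $\Delta_k=\theta_{jk}^*-\tilde\theta_{jk}$. The function $\hat U_{jk}$ does not depend on $x_j$, and

$$|\hat U_{jk}-a_kW_k|\le Ce^{-2|\tilde u_j|}\Big\{\langle t\rangle+\mathbb E\big(|\mu(\tilde u_k)-\mu(u_k)|\bigm|\mathbf x_{\setminus j}\big)\Big\}.$$

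Using $|F_\gamma|\le C\langle t\rangle$, Cauchy–Schwarz and part 2 of Lemma 3, we get

$$-\mathbb E[\hat U_{jk}\dot L(\tilde u_j;x_j)]=\mathbb E[\hat U_{jk}F_\gamma]=a_k\Delta_k+O(\delta^2).$$

Similarly, $\mathbb E[\chi_{jk}V(\tilde u_k)]=a_k+O(\delta)$. By (12), both expansions also hold for the empirical means. Since $a_k\ge c$ and $|\Delta_k|\le C\delta$,

$$|\check\theta_{jk}-\theta_{jk}^*|\le Cr\lambda.$$

*Induction.* Applying $T_s$ at most doubles the entrywise error, because a true neighbor is dropped only if a null coordinate of at least the same estimated magnitude is kept. The new $\boldsymbol\theta_j^0$ therefore has $\ell_1$ error at most $Csr\lambda$.

By $\delta$-accuracy and (12), $\mathbb P_n\langle t\rangle\le1/4+C\delta<1/2$. So $|t|<1$ at more than half of the observations, and the median step gives

$$\|\gamma_j^0-\gamma_j^*\|_1\le1+Csr\lambda\le r/2.$$

The last inequality uses $r\ge4$ and the smallness of $s\lambda$. This closes the induction.

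The final round has $r=4$ and entrywise error $O(\lambda)$. The error vector has at most $2s$ nonzero entries, which gives the $\ell_2$ bound. ∎

## Appendix E. Auxiliary Lemmas

**Lemma 4 (Bernstein's inequality; Boucheron et al., 2013, Theorem 2.10).** *Suppose $\mathbb E|X|^r\le\frac12r!\,vb^{r-2}$ for every integer $r\ge2$. With probability at least $1-2e^{-z}$, the average of $N$ independent copies of $X$ is within $\sqrt{2vz/N}+bz/N$ of $\mathbb EX$.*

**Lemma 5 (Vector contraction; Maurer, 2016).** *Let $h_1,\dots,h_n:\mathbb R^d\to\mathbb R$ be $K$-Lipschitz, let $\mathcal T\subset(\mathbb R^d)^n$ be bounded, and let $\epsilon_i,\epsilon_{ia}$ be independent uniform signs. Then*

$$\mathbb E\sup_{\mathbf z\in\mathcal T}\sum_i\epsilon_ih_i(\mathbf z_i)\le\sqrt2K\,\mathbb E\sup_{\mathbf z\in\mathcal T}\sum_{i,a}\epsilon_{ia}z_{ia}.$$

**Lemma 6 (Sparse packing; Massart, 2007, Lemma 4.10).** *If $d\ge4s$, there is a subset of $\{0,1\}^d$ whose elements have exactly $s$ ones, whose pairwise Hamming distances are at least $s/2$, and whose log-cardinality is at least $0.2\,s\log(d/s)$.*
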